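# TIME AND STORAGE LOWER BOUNDS FOR PURE DYNAMIC PROGRAMMING ON MULTI-WAY SEARCH TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure dynamic program is a fixed sequence of additions and minimizations. Fix a page capacity $m\ge1$, and suppose that such a program finds the cost of an optimal search tree on $N$ keys for all nonnegative weights. We prove that it takes $\Omega(N^3/\log^6N)$ steps, and that with $S\le N^2$ storage locations it takes $2^{\Omega(\log^2(N^2/S))}$ steps. Neither bound rests on an unproved hypothesis, and both hold even if the missing-key weights are zero. A matching construction shows that the least storage of a pure program of polynomial length is $N^2/2^{\Theta(\sqrt{\log N})}$.

**Key words.** optimal weighted search trees, dynamic programming, lower bounds, time-space tradeoffs, tropical circuits

## 1. Introduction

Gotlieb [1] constructs an optimal search tree with $N$ keys and page capacity $m$ in cubic time and quadratic storage, for each fixed $m$. When the missing-key weights vanish, his monotonicity theorem reduces the time to quadratic, as Knuth's [2] does for binary trees, but the storage is unchanged. We ask whether a different recurrence, or a different order of evaluation with recomputation, could do substantially better. For sequence comparison, for example, recomputation reduces the storage from quadratic to linear [3].

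We show that for search trees it cannot, as long as the program is *pure*, that is, a fixed sequence of additions and minimizations. Section 2 defines the model. Section 3 describes key weights under which a large family of trees is optimal, § 4 proves that they are, and § 5 refines the weights so that the members of the family can be told apart by linear functions. Section 6 derives two bounds for every fixed $m\ge1$. A pure program needs $\Omega(N^3/\log^6N)$ steps (Theorem 1), so no fixed recurrence achieves the speed-up given by monotonicity. With $N^{2-\epsilon}$ locations it needs $N^{\Omega(\log N)}$ steps (Theorem 2). Section 7 shows that the tradeoff in Theorem 2 has the right form.

Vaishnavi, Kriegel and Wood [4] obtained cubic algorithms for multi-way trees independently of [1], and asked whether they are optimal. Lower bounds on the length of pure programs go back to Jerrum and Snir [5]; see also Jukna [6] and Kluk and Nederlof [7]. We take from this work the idea of splicing two solutions at a step which they share. Restrictions on width have been studied for monotone arithmetic circuits [8] and branching programs [9]. The closest precedent for our tradeoff concerns directed reachability. Barnes, Buss, Ruzzo and Schieber [10] solve that problem on $n$ vertices in polynomial time and $n/2^{\Theta(\sqrt{\log n})}$ space, and Edmonds, Poon and Achlioptas [11] nearly match this with a lower bound for jumping automata. For search trees we know of no earlier superlinear bound on the length of pure programs, or on their storage at polynomial length. The difficulty is that there are only $N$ inputs, so the $N^2$ table entries cannot be set independently.

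## 2. The problem

Throughout, $m\ge1$ is fixed, $\beta=m+1$, implied constants may depend on $m$, and logarithms are to base two. A search tree holds the keys $K_1<\dots<K_N$ in pages of at most $m$ keys, with the root page at level one. Except in § 7 the missing-key weights are zero, so a tree costs $\sum_i p_i\operatorname{level}(K_i)$. A lower bound for this case also holds for the general problem. Appending keys of weight zero does not change the optimal cost, so we may use instances with fewer than $N$ keys.

DEFINITION 1. A *pure program* with $S$ locations is a sequence of $T$ steps, each of which writes the sum or the minimum of two operands into a location. An operand is the content of a previously written location, or any linear form in the weights with integer coefficients. The last step must yield the optimal cost for all nonnegative weights.

The program may depend arbitrarily on $N$ and $m$, and the linear forms cost neither time nor storage. The recurrences of [1] give a pure program with $T=O(N^3)$ and $S=O(N^2)$. The faster version for zero missing-key weights skips steps of this program, chosen according to the data.

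We represent trees by points of the unit interval, as is customary for alphabetic codes [12]. Let $\operatorname{lev}(r)$ be the least $e\ge0$ for which $\beta^er$ is an integer.

DEFINITION 2. A *placement* puts the keys at points $0<r_1<\dots<r_N<1$ of finite level. Its *level vector* is $(\operatorname{lev}(r_i))_i$, and its cost is $\sum_i p_i\operatorname{lev}(r_i)$.

LEMMA 1. *For positive weights, the optimal trees and the optimal placements have the same level vectors.*

*Proof.* Given a tree, divide $(0,1)$ into $\beta$ equal parts. Put the root keys on the first division points, and place the subtrees recursively in the parts. This preserves all levels.

Conversely, take a placement. Whenever a point between two consecutive keys has smaller level than one of them, move that key to the point. This process terminates. Afterwards the least level in any run of consecutive keys occurs at most $m$ times, since any $m+1$ points of level $e$ have a point of smaller level between the first and last. Put the keys of least level in the root page and recurse. No key has a greater level in this tree than in the placement. □

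There are finitely many trees, so we can *break ties* by any affine function $\psi$ of the level vector. That is, a small perturbation of positive weights gives positive weights whose optimal placements are exactly the formerly optimal ones that minimize $\psi$.

## 3. A family of trees

Our instance consists of nested stretches of keys which can slide along the unit interval at no cost. The amounts by which they slide will store numbers and bits.

Let $n\ge2$ be a power of $\beta$. Put $R=\beta^{11}n=\beta^\kappa$ and $G=\beta^{13}$, and let $M$ be the least power of $\beta$ with $M\ge8G(\kappa+12)$. Define

$$U=MGn=\beta^2RM,\qquad \theta=\frac{\beta+\beta^2+\dots+\beta^{13}}{1+\beta^{-1}+\dots+(MR)^{-1}}\le2G .$$

Each *scale* $h\ge0$ has a *unit* $\varepsilon_h=1/(UG^h)=\beta^{-d_h}$ and a weight $\omega_h=(1+\theta)^{-h}$.

*Cells.* The key sequence is a string of *cells* of $m$ keys each, with one key, a *post*, between consecutive cells. We treat the points $0$ and $1$ as the outer posts. Each cell has a scale $h$. In an *ordinary* cell all keys weigh $\omega_h/2$. An *elastic* cell differs only in that its first key weighs $\omega_h$. A post weighs $\omega_h$, where $h$ is the smaller of the scales of its two cells. Posts and first keys of elastic cells are called *heavy*.

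An ordinary cell is intended to span one unit. An elastic cell is intended to be *short* (one unit) or *long* (two units). From cells of one scale we make the following parts.

- A *stride* is $MG$ ordinary cells; we also use the word for the length $MG\varepsilon_h$. A *right ramp* is $R$ strides. A *left ramp* is $R$ strides if $\beta\ge3$, and $2R$ strides if $\beta=2$.
- A *check* is $\beta$ ordinary cells. A *switch* is $\beta$ repetitions of an elastic cell followed by an ordinary one. It is long, or short, if all its elastic cells are. A *bank* is $2Y$ switches, where $Y=2U/\beta$, with a check before each switch and after the last.
- A *gauge* is a run of between $2\beta^5U$ and $(2\beta^5+1)U$ ordinary cells.

*Words.* A *plan* is an ordered tree whose root has one child and whose other nodes have at most two. The scale of a node is its distance from the root. The *word* of a nonroot node $\nu$ is

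$$\text{left ramp, bank, gauge, }[\text{word of a child, gauge}]^*,\text{ bank, right ramp},$$

with one bracketed pair for each child. All its parts other than the children's words have the scale of $\nu$.

The *nominal position* of a post not inside a bank is the intended length of all preceding cells when each bank has $Y$ long and $Y$ short switches. The whole sequence consists of $M\lceil R/2\rceil$ ordinary cells of scale $0$, the word of the root's child, and ordinary cells of scale $0$ up to nominal position $1$. We choose the gauge lengths from left to right so that, in the units of the gauge,

- a gauge which precedes a word ends nominally at a position congruent to $M\lceil R/2\rceil$ modulo $U$;
- the last gauge of a word makes that word end nominally at a multiple of $MG$.

Whichever elastic cells are long,

$$\text{the part of a word between its ramps spans at most } R/8 \text{ strides.}\tag{1}$$

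Indeed, by induction a child's word spans less than $4RM\le U$ of the parent's units. A bank spans at most $17U$ units. The total is at most $(6\beta^5+39)U\le8\beta^5U$ units, which is $8\beta^5n\le R/8$ strides. In particular, the outermost word fits in $(0,1)$. The number of keys is $O(n\log n)$ per node of the plan.

*Bonuses.* For $0\le k<R$ let $\alpha_k=k$, except that $\alpha_k=k+R$ when $\beta=2$ and $k\ge R/2$. In each word of scale $h$, and for each $k$, add $\theta\omega_h/R$ to the weights of the posts which are $1,\dots,\alpha_k$ strides from its left end or $1,\dots,k$ strides from its right end. Posts receiving a bonus are *marks*. This completes the weights.

DEFINITION 3. A *configuration* $z$ assigns a bit $s_\nu$ to each nonroot node and a number $x_i\in\{0,\dots,n-1\}$ to each gauge. Gauges are numbered from left to right. If gauge $i$ belongs to $\nu$, its *label* is $z_i=(s_\nu,x_i)$.

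Let $\nu',\nu'',\dots$ be the proper nonroot ancestors of $\nu$, nearest first. We want gauge $i$ to be displaced from its nominal position by

$$Mx_i+U(s_\nu+Gs_{\nu'}+G^2s_{\nu''}+\cdots)\tag{2}$$

of its own units. Exactly one bank lies between gauges $i$ and $i+1$. It belongs to the deeper of their two nodes, say $\nu$. With $k$ long switches and the rest short, it changes the displacement by $\beta(k-Y)$ units. Thus (2) requires

$$\beta(k-Y)=\begin{cases}Mx_{i+1}+Us_\nu-MGx_i&\text{if gauge } i+1 \text{ belongs to }\nu,\\ MGx_{i+1}-Mx_i-Us_\nu&\text{if gauge } i \text{ belongs to }\nu.\end{cases}\tag{3}$$

For the first and last banks, read $0$ for the missing $x$. The right side is a multiple of $\beta$ of magnitude at most $2U=\beta Y$, so $k$ is an integer in $[0,2Y]$.

Let $P_z$ be the placement in which all cells have their intended lengths, the first $k$ switches of each bank being long and the others short. The heavy key of a long cell is at its midpoint. The remaining keys of a cell of scale $h$ are at points of level $d_h+1$. Write $v_z$ for the level vector of $P_z$.

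In $P_z$ both ends of each word are whole numbers of its strides. The left end, measured in strides, is congruent modulo $\beta^2R$ to a number in $[R/2,5R/8]$.

## 4. Proof of optimality

Fix any placement. For a nonroot node $\nu$, let $I_\nu$ be the open interval between the posts bounding its word. The scale of a point is the largest scale of a node $\nu$ whose interval $I_\nu$ contains it, or $0$ if there is none. The scale of a key's point does not depend on the placement.

A point $r$ of scale $h$ has *gain* $\gamma(r)=d_h+1-\operatorname{lev}(r)$. Minimizing the cost is the same as maximizing the total gain $\sum_i p_i\gamma(r_i)$. Below, "const" denotes a quantity independent of the placement.

DEFINITION 4. A *slot* is a point of $(0,1)$ with positive gain. A *fault* is a slot which holds no heavy key, or a key of negative gain.

*Proof outline.* Faults lose gain. On the other hand, a word deprives the heavier keys outside it of the points of small level which it covers, and this loss depends irregularly on its position. The bonuses average out the irregularity. Lemma 3 shows that the averaging is exact, and that faults cannot profitably disturb it.

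LEMMA 2. *If an ordinary cell, including its two posts, contains $\varphi$ faults, then its length differs from one unit by at most $\varphi$ units. If $\varphi=0$, its posts are consecutive multiples of the unit.*

*Proof.* Every multiple of $\varepsilon_h$ inside the cell is a fault, so the length is at most $\varphi+1$ units. This settles the case $\varphi\ge1$. If $\varphi=0$, the cell lies between two consecutive multiples of $\varepsilon_h$. Its keys and posts are $\beta+1$ distinct multiples of $\varepsilon_h/\beta$, so the posts are the two ends. □

Let $\Pi$ be the sum of $\omega_h\gamma(r)$ over all slots, and $\Phi$ the sum of $\omega_h$ over all faults, where $h$ is the scale of the slot or fault. Without the bonuses, the total gain is at most $\Pi-\Phi/2$, with equality if there are no faults.

Let $n_e(I)$ count the multiples of $\beta^{-e}$ in an open interval $I$. Since $\omega_{h-1}-\omega_h=\theta\omega_h$, telescoping over the nested intervals gives $\Pi=\text{const}+\sum_\nu\Pi_\nu$, where for a node of scale $h\ge1$

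$$\Pi_\nu=\omega_h\sum_{d_{h-1}<e\le d_h}n_e(I_\nu)-\theta\omega_h\sum_{e\le d_{h-1}}n_e(I_\nu).$$

Obtain $I'_\nu$ by rounding the ends of $I_\nu$ outward to multiples of $\varepsilon_{h-1}$. Then

$$n_e(I_\nu)\le\beta^e|I'_\nu|-1\quad(e>d_{h-1}),\qquad n_e(I_\nu)=n_e(I'_\nu)\ge\beta^e|I'_\nu|-1\quad(e\le d_{h-1}).$$

We apply these inequalities for those $e$ with $\beta^{-e}$ smaller than a stride of $\nu$.

From now on, positions and lengths concerning $\nu$ are measured in its strides. Let $f(r)$ be the number of $j\ge0$ for which $r$ is a multiple of $\beta^j$. Thus $f$ vanishes off the integers. Let $f(I)$ be the sum of $f$ over $I$, and put $\chi=\sum_{j=0}^\kappa\beta^{-j}<2$. The choice of $\theta$ gives

$$\Pi_\nu\le\text{const}+\theta\omega_h\bigl(\chi|I'_\nu|-f(I_\nu)\bigr).$$

A mark at $r$ has gain at most $\text{const}+f(r)$, with equality if $r$ is an integer. Let $a_j$ and $b_j$ be the actual positions of the posts which are nominally $j$ strides from the left and right ends, so that $I_\nu=(a_0,b_0)$. Put

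$$Q_\nu=\chi|I'_\nu|-f(I_\nu)+\frac1R\sum_{k<R}\Bigl(\sum_{j=1}^{\alpha_k}f(a_j)+\sum_{j=1}^{k}f(b_j)\Bigr).$$

We have shown that

$$\text{total gain}\le\text{const}-\Phi/2+\sum_\nu\theta\omega_{h(\nu)}Q_\nu,\tag{4}$$

where $h(\nu)$ is the scale of $\nu$. Equality holds for every $P_z$, since it has no faults and its words have integer ends.

Let $\bar\alpha$ be the mean of $\alpha_k+k$. Put $Q^*=\chi(\bar\alpha+1)$ if $\beta\ge3$, and $Q^*=\chi(\bar\alpha+1)-\frac12$ if $\beta=2$.

LEMMA 3. *If the two ramps of $\nu$, including their end posts, contain $\varphi$ faults, then $Q_\nu\le Q^*+(\kappa+12)\varphi/M$. In every $P_z$ we have $Q_\nu=Q^*$.*

*Proof.* First suppose that $a_j=a+j$ and $b_j=b-j$, where $a,b$ are integers and $b-a$ is at least the combined nominal length of the ramps. Then $Q_\nu$ equals

$$Q(a,b)=\chi(b-a)-\frac1R\sum_{k<R}f(J_k),\qquad J_k=(a+\alpha_k,\;b-k).$$

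The interval $J_k$ contains $\lceil(b-k)/\beta^j\rceil-\lfloor(a+\alpha_k)/\beta^j\rfloor-1$ multiples of $\beta^j$. Each of its ends runs through all residues modulo $R$ as $k$ varies. For $j\le\kappa$, the mean of this count is therefore $(b-a-\bar\alpha-1)/\beta^j$. Hence

$$Q(a,b)=\chi(\bar\alpha+1)-\frac1R\sum_{k<R}\sum_{j>\kappa}\#\{\text{multiples of }\beta^j\text{ in }J_k\}.$$

For $\beta\ge3$ this is at most $Q^*$. For $\beta=2$ we have $b-a\ge3R$, so every $J_k$ with $k<R/2$ is longer than $2R$ and contains a multiple of $2R$. Again $Q(a,b)\le Q^*$.

In $P_z$, subtract a multiple of $\beta^2R$ so that $R/2\le a\le5R/8$. If $\beta\ge3$, then $b<3R$ by (1), and $(a,b)$ contains no multiple of $\beta R$. If $\beta=2$, then $b<4R$, and the only multiple of $2R$ in $(a,b)$ is $2R$ itself. It lies in no $J_k$ with $k\ge R/2$. In both cases $Q_\nu=Q^*$.

Now take any placement. By Lemma 2, the absolute errors in the lengths of the ramp cells total at most $\eta=2\varphi/(MG)$ strides.

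*Case 1: $\eta<1/2$.* All left marks at integer positions give the same value of $a_j-j$. Call it $a$; if there is no such mark, put $a=\lfloor a_0\rfloor$. Define $b$ symmetrically.

The inner end of the left ramp exceeds $a$ plus the nominal length of the ramp minus $1/2$, and the symmetric statement holds on the right. Hence the integer $b-a$ is at least the combined nominal length of the ramps. For all marks we have $f(a_j)\le f(a+j)$ and $f(b_j)\le f(b-j)$. Since $a\ge\lfloor a_0\rfloor$ and $b\le\lceil b_0\rceil$, we also have $f(I_\nu)\ge f((a,b))$.

Finally, the left end of $I'_\nu$ is at least $a$ if $\varphi=0$. Otherwise it is at least $a-\eta-1/M\ge a-3\varphi/M$. The right end is similar. Therefore

$$Q_\nu\le Q(a,b)+6\chi\varphi/M\le Q^*+12\varphi/M .$$

*Case 2: $\eta\ge1/2$.* The marks in the $k$th term of $Q_\nu$ are distinct points of $I_\nu$ outside $(a_{\alpha_k},b_k)$. Every open interval $I$ satisfies $f(I)\ge\chi|I|-\kappa-1$. Thus

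$$Q_\nu\le\chi|I'_\nu|-\frac1R\sum_{k<R}f((a_{\alpha_k},b_k))\le\chi(\bar\alpha+\eta+2/M)+\kappa+1 .$$

This is at most $Q^*+\kappa+\frac32+2\eta\le Q^*+(2\kappa+5)\eta$, which is within the stated bound. □

LEMMA 4. *Every $P_z$ is optimal, and no optimal placement has a fault.*

*Proof.* We have $\theta(\kappa+12)/M\le1/4$. Distinct ramps are disjoint, and a fault in a ramp of scale $h$ contributes at least $\omega_h$ to $\Phi$. By (4) and Lemma 3, the total gain of any placement is at most $\text{const}-\Phi/4$, and every $P_z$ attains this constant. □

## 5. A refinement of the weights

We now remove the unwanted optimal placements.

LEMMA 5. *There are positive weights $p^*$ with the following properties.*

(i) *Every $P_z$ is optimal. Every optimal placement is faultless, has only long and short switches, and has the displacements* (2) *of some configuration.*

(ii) *For each gauge $i$ there is a linear map $E_i:\mathbb R^N\to\mathbb R^{2n}$ with integer coefficients. It sends the level vector of an optimal placement to the unit vector indexed by its label at $i$.*

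(iii) *For each bank there is an affine function $\psi$ of the level vector. On an optimal placement, it equals the sum of the ranks of the long switches in that bank.*

*Proof.* Start from Lemma 4. In a faultless placement, Lemma 2 puts the posts of each cell on multiples of its unit, since every elastic cell lies between two ordinary ones. An elastic cell has only one heavy key, so it spans one or two units.

The $m$ interior posts of a check of scale $h$ have levels at most $d_h$. All equal $d_h$ exactly when the check starts at a multiple of $\beta$ units, as it does in every $P_z$. Break ties by maximizing the sum of these levels over all checks. Each switch now spans a multiple of $\beta$ units, so it is long or short. Its first key has level $d_h$ if it is long, and $d_h+1$ if it is short. This gives (iii).

Next treat the gauges from left to right. Suppose that the gauges before $i$ obey (2) in all optimal placements. Let gauge $i$ belong to $\nu$, and write its displacement, in its own units, as

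$$u+U(Gs_{\nu'}+G^2s_{\nu''}+\cdots).$$

A bank changes the displacement by at most $2U$ of its units. Hence $|u|\le3U$ if $i$ is the first gauge of $\nu$, and $|u-Us_\nu|\le4U/G$ otherwise. In both cases $u$ is an integer with $|u|\le3U$, and the displacement is congruent to $u$ modulo $\beta^5U$.

For some multiple $t$ of $\beta^5U$, the gauge has posts at all nominal positions from $t$ to $t+\beta^5U$. For an integer $w$ with $|w|\le3U$, let $e_w$ be the level of the post with nominal position $t+\beta^3U-w$, minus that of the post with nominal position $t+\beta^4U-w$. Modulo $\beta^5U$, their actual positions are

$$\beta^3U+(u-w)\quad\text{and}\quad\beta^4U+(u-w).$$

If $u\ne w$, then $0<|u-w|<\beta^3U$, so the two levels agree. If $u=w$, the first exceeds the second by one. Thus $e_w$ is the indicator of $u=w$.

Break ties by minimizing the sum of the $e_w$ for which $w$ is not of the form $Mx+Us$ with $0\le x<n$ and $s\in\{0,1\}$. This sum vanishes on every $P_z$, so it now vanishes on all optimal placements. If $i$ is not the first gauge of $\nu$, the bound $|u-Us_\nu|\le4U/G$ forces $s=s_\nu$. Thus gauge $i$ obeys (2). The remaining $2n$ functions $e_w$ form $E_i$. □

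Let $F$ be the convex hull of the level vectors which are optimal for $p^*$. Each $v_z$ is a vertex of $F$. To single it out, first maximize the coordinate $z_i$ of every $E_i$, which by (3) fixes the number of long switches in each bank, and then minimize every $\psi$.

If $v$ is any integer point of $F$, then $E_i(v)$ is an integer point of a simplex of unit vectors, and so is a unit vector. Thus $v$ has a label at each gauge. It is a convex combination of level vectors of optimal placements which all have these labels.

## 6. Proof of the lower bounds

Fix a pure program. Identify an operand read from a location with the step which last wrote there. Give each form or step $g$ a finite set $X(g)$ of integer vectors. A form has its coefficient vector, a minimum has the union of its operands' sets, and a sum has the set of their pairwise sums. The value of $g$ on weights $p$ is $\min\{p\cdot u:u\in X(g)\}$. Let $X^*(g)$ be the set of minimizers for $p=p^*$.

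The program is correct on all small perturbations of $p^*$. Hence every linear function has the same minimum on $X^*(T)$ as on $F$, and $F$ is the convex hull of $X^*(T)$. In particular, each vertex $v_z$ lies in $X^*(T)$.

Fix a *derivation* of each $v_z$: starting from step $T$, follow both operands of a sum and one operand of a minimum, so that the forms reached add up to $v_z$. Each occurrence of $g$ in the derivation gives a decomposition $v_z=u+w$ with $u\in X(g)$ and $X(g)+w\subseteq X(T)$. Since $v_z$ is optimal,

$$u\in X^*(g),\qquad X^*(g)+w\subseteq F.\tag{5}$$

DEFINITION 5. $Z(g)$ is the set of configurations whose derivations contain $g$. $H(g)$ is the set of gauges $i$ for which $E_i$ is not constant on $X^*(g)$. We say that $g$ *cuts* a pair of gauges if exactly one of them is in $H(g)$.

The set $H$ is empty for a form, and contains all gauges for step $T$. If a derivation passes from $g$ to an operand $o$, then $X^*(g)$ contains a translate of $X^*(o)$, so $H(o)\subseteq H(g)$. If $g$ is the sum of $o_1$ and $o_2$, then $H(g)=H(o_1)\cup H(o_2)$.

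LEMMA 6. (a) *If $g$ cuts two gauges of the same node $\nu$, then $s_\nu$ is constant on $Z(g)$.*

(b) *If $g$ cuts gauges $i$ and $i+1$, then for each value of their two bits, fewer than $2n$ pairs $(x_i,x_{i+1})$ occur in $Z(g)$.*

(c) *If $g$ is a minimum with operand $o$, and $i\in H(g)\setminus H(o)$, then $z_i$ is the same for all $z$ whose derivations pass from $g$ to $o$.*

*Proof.* Take $z,z'\in Z(g)$, with decompositions $v_z=u+w$ and $v_{z'}=u'+w'$. If $i\notin H(g)$, then $E_i(u)=E_i(u')$.

If $i\in H(g)$, choose $u_1,u_2\in X^*(g)$ with $E_i(u_1)\ne E_i(u_2)$. By (5), $E_i(u_1+w)$ and $E_i(u_2+w)$ are distinct unit vectors. They are determined by their difference, which does not involve $w$. The same holds for $w'$, so $E_i(w)=E_i(w')$. This proves (c), since there $u,u'\in X^*(o)$ and hence also $E_i(u)=E_i(u')$.

It follows that the integer point $u+w'$ of $F$ has the labels of $z$ on $H(g)$ and those of $z'$ elsewhere. For $u'+w$ the roles are exchanged. Labels at gauges of the same node have the same bit, which proves (a).

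For (b), suppose that $z$ and $z'$ agree in the two bits, and that $x_i<x'_i$ and $x_{i+1}<x'_{i+1}$. Let $k$ and $k'$ be their numbers of long switches in the bank between the two gauges. By (3), the two spliced points have numbers $k_+$ and $k_-$ with

$$k_++k_-=k+k',\qquad k_+>\max(k,k').$$

With $k$ long switches, $\psi\ge\binom{k+1}2$, and equality holds in $P_z$. By strict convexity,

$$\psi(u+w')+\psi(u'+w)\ge\tbinom{k_++1}2+\tbinom{k_-+1}2>\psi(v_z)+\psi(v_{z'}).$$

This is impossible, because $\psi$ is affine. Hence at most one pair occurs for each value of $x_{i+1}-x_i$. □

From now on $z$ is uniformly random, so that its bits and numbers are independent.

THEOREM 1. *For each fixed $m\ge1$, a pure program for $N$ keys has $\Omega(N^3/\log^6N)$ steps, even if the missing-key weights are zero.*

*Proof.* Let $\ell=\lceil3\log n\rceil$. Below the root of the plan put a path of $\ell$ nodes, and then a node with two branches, each consisting of $\ell$ nodes and a leaf. The gauges of the two leaves divide the other gauges into three runs, which we call *rails*. For any two rails, at least $\ell$ nodes have a gauge in both. There are $O(n\log^2n)$ keys, so we can take $n=\Omega(N/\log^2N)$.

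Assign $z$ to the earliest step $g$ of its derivation for which $H(g)$ contains a whole rail. If $g$ is a minimum, record also the operand followed at one of its occurrences. This divides the configurations into at most $2T$ classes. We show that each has probability at most $(2/n)^3$.

If $H(g)$ is disjoint from some rail, Lemma 6(a) fixes $\ell$ bits, and the probability is at most $n^{-3}$. Suppose then that $H(g)$ meets all three rails. For no operand $o$ which is followed does $H(o)$ contain a whole rail. If $g$ is a sum, each rail therefore has two consecutive gauges cut by one of the operands. If $g$ is a minimum, each rail has either two consecutive gauges cut by $o$, or a gauge in $H(g)\setminus H(o)$.

Condition on all the bits. By Lemma 6(b) and (c), the numbers on each rail are confined to a set of probability at most $2/n$. The rails are disjoint, so the class has probability at most $(2/n)^3$. Hence $T\ge n^3/16$. □

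For the storage bound, let $\ell=\lceil2\log n\rceil$. Take as the plan a path consisting of the root, $D$ *segments* of $\ell$ nodes each, and a leaf. Each node of a segment has a left and a right gauge. Say that $g$ *covers* a segment if $H(g)$ contains at least $\ell$ of its $2\ell$ gauges. Let $\tau_t(z)$ be the earliest step in the derivation of $v_z$ which covers segment $t$.

*Window* $t$ consists of segments $t$ and $t+1$. The *density* of a set of configurations in a window is the fraction of all assignments to the window's bits and numbers which are restrictions of members of the set.

LEMMA 7. *Each of the following sets has density at most $4/n^2$ in window $t$:*

(a) *$Z(g)$, if $g$ covers exactly one of segments $t$ and $t+1$;*

(b) *the set of $z$ with $\tau_t(z)=\tau_{t+1}(z)=g$, for any step $g$.*

*Proof.* (a) The left gauges of the window are consecutive, and so are the right gauges. If $g$ cuts a consecutive pair on each side, apply Lemma 6(b) to the two pairs. Otherwise one side lies wholly inside or wholly outside $H(g)$. It cannot lie inside, for then both segments would be covered. So it lies outside, and $H(g)$ contains all $\ell$ gauges on the other side of the covered segment. Lemma 6(a) then fixes $\ell$ bits.

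(b) Assume that the set is nonempty. An operand followed from $g$ in one of these derivations covers neither segment. Suppose that $g$ is the sum of $o_1$ and $o_2$. Then $H(o_1)$ contains between $1$ and $\ell-1$ gauges of each segment. Thus $o_1$ cuts a consecutive pair in each segment, and Lemma 6(b) applies twice. If $g$ is a minimum, then for each choice of operand Lemma 6(c) fixes a label in each segment. The density is then at most $2/n^2$. □

Let $k=\lceil\log T\rceil$, and halve $\{1,\dots,2^k\}$ repeatedly. A number $\tau$ lies in $k$ of the intervals which are halved. Let $C(\tau)$ consist of the last elements of their left halves. Say that $c$ *separates* two numbers if one is at most $c$ and the other is greater.

LEMMA 8. *Every sequence $\tau_1,\dots,\tau_D$ in $\{1,\dots,T\}$ has a term $\tau$ with the following property. For at least $\log D$ indices $t<D$, either $\tau_t=\tau_{t+1}=\tau$, or a member of $C(\tau)$ separates $\tau_t$ and $\tau_{t+1}$.*

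*Proof.* By induction on the size of an interval of the halving which contains the sequence.

*Basis.* If the interval is a single point, all $D-1\ge\log D$ indices qualify.

*Induction.* Suppose that the halving of the interval separates $r$ consecutive pairs. The sequence breaks into $r+1$ runs, each lying in one half. Some run has at least $D/(r+1)\ge D/2^r$ terms. It supplies a term $\tau$ and at least $\log D-r$ indices, and the $r$ separated pairs also qualify for this $\tau$. □

THEOREM 2. *For each fixed $m\ge1$ and all sufficiently large $N$, a pure program for $N$ keys with $S\le N^2$ locations has*

$$T\ge2^{\frac1{48}\log^2(N^2/S)}$$

*steps, even if the missing-key weights are zero.*

*Proof.* Suppose that $\tau_t(z)\le c<\tau_{t+1}(z)$. Follow the derivation from an occurrence of step $\tau_t(z)$ toward step $T$, and let $g$ be the last step on this path with $g\le c$. Its result is used after step $c$, so it occupies a location at that time. It covers segment $t$, since $H$ grows along the path. It does not cover segment $t+1$, since $g<\tau_{t+1}(z)$. The same argument applies with the two segments exchanged.

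For each $\tau\le T$ and $t<D$, form the union of the following sets:

- the set in Lemma 7(b) with $g=\tau$;
- the sets $Z(g)$ of Lemma 7(a) for which $g$ occupies a location just after some step in $C(\tau)$.

Let $B(\tau,t)$ be the event that $z$ agrees on window $t$ with a member of this union. The event depends only on window $t$, and has probability at most

$$\pi=4(Sk+1)/n^2 .$$

By Lemma 8 and the preceding paragraph, every $z$ has a $\tau$ for which $B(\tau,t)$ holds for at least $\log D$ values of $t$. At least $r=\lceil\frac12\log D\rceil$ of these have the same parity. Their windows are disjoint, and events on disjoint windows are independent. Summing over $\tau$ and the choices of $r$ windows gives

$$1\le T(D\pi)^r.\tag{6}$$

Put $L=N^2/S$. If $L<\log^{25}N$, the result follows from Theorem 1. If $\log T>\log^2L$, there is nothing to prove. Otherwise $k=O(\log^2N)$, and we take $D=\lceil L^{1/6}\rceil$. There are $O(Dn\log^2n)$ keys, so we can take $n=\Omega(N/(D\log^2N))$. For large $N$,

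$$D\pi=O(D^3L^{-1}\log^6N)=O(L^{-1/2}\log^6N)\le L^{-1/4}.$$

Since $r\ge\frac1{12}\log L$, inequality (6) gives $\log T\ge\frac1{48}\log^2L$. □

## 7. A matching program

To see that Theorem 2 is sharp, we adapt the block recomputation of Barnes et al. [10], using the division of derivation trees due to Lewis, Stearns and Hartmanis [13]. Missing-key weights are now allowed.

THEOREM 3. *For each fixed $m$ and each integer $\lambda$ with $2\le\lambda\le N$, there is a pure program with $O(N^2\lambda^{-1}\log\lambda)$ locations and $N^3\lambda^{O(\log\lambda)}$ steps.*

*Proof.* The recurrences of [1, § 3] have $O(1)$ entries for each interval of keys. An entry is either a linear form or the minimum of $O(N)$ terms. Each term adds a linear form to two entries, whose intervals are the two sides of one key of the given interval.

Put $W=\lceil N/\lambda\rceil$. *Band* $b$ consists of the entries whose intervals have between $bW$ and $(b+1)W-1$ keys. There are at most $\lambda+1$ bands, each of size $O(N^2/\lambda)$. Compute band $0$ once and keep it.

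We also keep a stack of bands whose values are upper bounds on the true entries. A *sweep* evaluates the recurrences in order of interval length, retaining only the current band and its predecessor. For each operand it uses the least value available in these two bands, in band $0$, or on the stack. If there is none, the term is omitted; the omissions do not depend on the weights. All values obtained are upper bounds.

Let $\operatorname{Eval}(0,b)$ return band $b$ from a sweep. For $k>0$, $\operatorname{Eval}(k,b)$ does the following for each band $b'$: it pushes $\operatorname{Eval}(k-1,b')$, calls $\operatorname{Eval}(k-1,b)$, and pops the stack. It returns the entrywise minimum of the results for band $b$.

For the analysis, fix the weights and an optimal term for each entry. Every entry then has a binary tree of entries below it. Call a node *remote* if it is outside band $0$ and at least two bands below its parent. Its sibling then has at least $W$ keys. Fewer than $\lambda$ nodes have two children outside band $0$, so each tree has fewer than $2\lambda$ remote nodes.

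The *debt* of an entry is the number of its remote proper descendants which remain after deleting all subtrees rooted at proper descendants whose exact values are on the stack. By induction on interval length, a sweep is exact on entries of debt zero.

We claim that $\operatorname{Eval}(k,\cdot)$ is exact on entries of debt less than $(3/2)^k$. Let an entry have debt $\sigma\ge1$. Choose a deepest node $y$ whose subtree contains at least $\sigma/3$ of the nodes counted. Each child's subtree contains fewer than $\sigma/3$, so $y$ has debt less than $2\sigma/3$. Once the exact value of $y$ is on the stack, the original entry has debt at most $2\sigma/3$. The claim follows by induction on $k$, taking for $b'$ the band of $y$.

Thus depth $k=O(\log\lambda)$ suffices. Each level of the recursion holds $O(1)$ bands. There are at most $(2\lambda+2)^k$ sweeps, of $O(kN^3)$ steps each. □

COROLLARY. *For fixed $m$, large $N$ and $N\log^2N\le S\le N^2$, the least length $T$ of a pure program with $S$ locations satisfies*

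$$\log T=\Theta\bigl(\log N+\log^2(N^2/S)\bigr),$$

*with or without missing-key weights.*

*Proof.* Theorems 1 and 2 give the lower bound. For the upper bound, use Theorem 3 with $\lambda=\min\{N,\lceil C(N^2/S)^2\rceil\}$ for a large constant $C$. □

## 8. Conclusion

For fixed page capacity, neither the exponent three in Gotlieb's general time bound nor the exponent two in his storage bound can be lowered by a pure program of polynomial length. The storage can be divided by $2^{\Theta(\sqrt{\log N})}$, and by no more. Removing the missing-key weights changes neither conclusion, so the gain from monotonicity depends on choosing which terms to evaluate after seeing the data.

The bounds do not cover algorithms which allocate storage according to the data, or which use algebraic methods such as those behind the subcubic min-plus product of [14]. Whether such an algorithm can find optimal trees in polynomial time and $N^{2-\epsilon}$ storage is left open. Our storage proof also uses weights of widely different magnitudes, and we have not determined the tradeoff for polynomially bounded integer weights.
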